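# Solving the trust-region subproblem at Lanczos breakdown: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic function with nonzero linear term may be minimized over an ellipsoid by restricting it to the Krylov spaces generated by the Lanczos method. Gould, Lucidi, Roma and Toint showed that, in exact arithmetic, the first breakdown of the method delivers a global minimizer unless the hard case occurs, and they described how to construct one when it does. We give a short, self-contained proof of both results. The key is a single comparison of function values, which shows that raising the multiplier of the Krylov problem produces a stationary point of the Lagrangian strictly inside the ellipsoid. The proof needs no second-order necessary conditions, no secular equation and no properties of tridiagonal matrices.

## 1 Introduction

A trust-region method computes its step by minimizing a quadratic model, which may be nonconvex, within an ellipsoid. For large problems, Steihaug (1983) and Toint (1981) proposed following the conjugate-gradient iterates as far as the boundary. The generalized Lanczos trust-region method of Gould, Lucidi, Roma and Toint (1997) goes further, and minimizes the model over the feasible part of each successive Krylov space.

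Their analysis culminates in a description of the exact solution, Theorems 5.7 and 5.8 of their report. Outside the so-called hard case, the solution has been found when the Lanczos process first breaks down. In the hard case, either the same point is optimal, or a solution is obtained from one further linear system and a leftmost eigenvector. A comparison between that eigenvalue and the multiplier of the Krylov problem decides which.

The original proof starts from the characterization of global minimizers due to Gay (1981) and Sorensen (1982). It then uses a lemma on the eigenvectors of tridiagonal matrices, a spectral argument for the easy case, and a monotonicity property of shifted linear systems which is left to the reader. Lenders, Kirches and Potschka (2018, Theorem 8) restate the hard-case result within the same framework. For the easy case alone there is a quicker route: by the Gay–Sorensen theorem the solution satisfies a positive-definite shifted system, and so lies in the Krylov space. This observation underlies the convergence analyses of Carmon and Duchi (2018) and Jia and Wang (2021). It still depends on the second-order necessary condition, and it does not give the hard-case construction.

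In this paper we replace that condition, the spectral argument and the monotonicity property by one chain of three inequalities, (4.4) below. The easy case then needs no argument of its own, and the Gay–Sorensen condition becomes a by-product.

Several ingredients are borrowed. The sufficiency of minimizing a Lagrangian is classical (Everett, 1963), as is the step to the boundary along an eigenvector (Moré and Sorensen, 1983). The convex function obtained by shifting the model by its leftmost eigenvalue was studied by Flippo and Jansen (1996) and Fortin and Wolkowicz (2004). The closest argument we know is that of Ho-Nguyen and Kılınç-Karzan (2017), who minimize this function over the ball and distinguish boundary from interior minimizers. Carmon and Duchi (2018) use the same shift in Krylov spaces to obtain convergence rates. Our contribution is to compare the minimizer of the shifted function with the Krylov solution, and to show that this comparison yields the whole description.

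We state the problem in Section 2 and recall the Lanczos method in Section 3. The main theorem is proved in Section 4, and some consequences are noted in Section 5.

## 2 The trust-region subproblem and its Lagrangian

Let $H$ and $M$ be real symmetric $n$ by $n$ matrices, with $M$ positive definite, and write $\|s\|_M^2=\langle s,Ms\rangle$. Given $g\neq0$ and $\Delta>0$, the problem is to

$$
\operatorname*{minimize}_{s\in\mathbf R^n}\quad q(s)\equiv\langle g,s\rangle+\tfrac12\langle s,Hs\rangle\quad\text{subject to}\quad\|s\|_M\le\Delta. \tag{2.1}
$$

By a solution we always mean a global minimizer.

Put $H(\nu)=H+\nu M$, and let $-\theta$ be the leftmost eigenvalue of $M^{-1}H$. Then $H(\nu)$ is positive semi-definite precisely when $\nu\ge\theta$, and the null vectors of $H(\theta)$ are the leftmost eigenvectors. The *hard case* occurs when $g$ is orthogonal to all of these.

The Lagrangian

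$$
L_\nu(s)=q(s)+\tfrac12\nu\left(\|s\|_M^2-\Delta^2\right)
$$

has gradient $H(\nu)s+g$. If $\nu\ge0$, then $L_\nu\le q$ at all feasible points. This gives the usual test for optimality.

**Lemma 2.1** Suppose that $\nu\ge\max(0,\theta)$, and that $x$ is a feasible point with $H(\nu)x=-g$ and $\nu(\|x\|_M-\Delta)=0$. Then $x$ solves (2.1).

**Proof.** The function $L_\nu$ is convex and is stationary at $x$. Hence $q(s)\ge L_\nu(s)\ge L_\nu(x)=q(x)$ for every feasible $s$. □

## 3 The preconditioned Lanczos method

We work in exact arithmetic. At iteration $j\ge0$, the Lanczos method provides a matrix $Q_j$ whose columns form a basis of

$$
\mathcal K_j=\operatorname{span}\left\{(M^{-1}H)^iM^{-1}g \;:\; 0\le i\le j\right\},
$$

together with a symmetric tridiagonal matrix $T_j$ and a vector $t_{j+1}$, such that

$$
HQ_j=MQ_jT_j+t_{j+1}e_{j+1}^T,\qquad Q_j^TMQ_j=I,\qquad g=\gamma_0MQ_je_1. \tag{3.1}
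$$

Here $e_i$ is the $i$-th coordinate vector and $\gamma_0=\|g\|_{M^{-1}}$ (see, for instance, Parlett, 1980). The method *breaks down* at the first index $k$ for which $\gamma_{k+1}\equiv\|t_{k+1}\|_{M^{-1}}=0$.

Fix this $k$, and write $Q$, $T$ and $\mathcal K$ for $Q_k$, $T_k$ and $\mathcal K_k$. For all $h$ and $\nu$, (3.1) gives $\|Qh\|_M=\|h\|_2$ and

$$
H(\nu)Qh+g=MQ\left[(T+\nu I)h+\gamma_0e_1\right]. \tag{3.2}
$$

The bracket is the gradient of $h\mapsto L_\nu(Qh)$. Thus a stationary point of $L_\nu$ on $\mathcal K$ is also stationary on $\mathbf R^n$.

We need one more elementary fact.

**Lemma 3.1** Suppose that $\nu\ge\theta$ and that $H(\nu)x=-g$ for some $x$. Then every null vector of $H(\nu)$ is orthogonal to $g$ and $M$-orthogonal to $\mathcal K$, and $T+\nu I$ is positive definite.

**Proof.** If $H(\nu)v=0$, then $\langle v,g\rangle=-\langle H(\nu)v,x\rangle=0$. As $Hv=-\nu Mv$, it follows that

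$$
\langle Mv,(M^{-1}H)^iM^{-1}g\rangle=(-\nu)^i\langle v,g\rangle=0\quad\text{for all } i\ge0.
$$

In particular, the positive semi-definite matrix $H(\nu)$ has no nonzero null vector in $\mathcal K$. Hence $Q^TH(\nu)Q=T+\nu I$ is positive definite. □

## 4 The solution at breakdown

Let $s_k=Qh_k$ be any solution of the Krylov problem

$$
\operatorname*{minimize}_{s\in\mathcal K}\quad q(s)\quad\text{subject to}\quad\|s\|_M\le\Delta. \tag{4.1}
$$

Then $h_k$ minimizes $q(Qh)$ over the ball $\|h\|_2\le\Delta$, and its gradient there is $r=Th_k+\gamma_0e_1$. As the ball is convex, $h_k$ also minimizes $\langle r,h\rangle$ over it, so either $r=0$ or $h_k=-\Delta r/\|r\|_2$. The multiplier $\lambda_k=\|r\|_2/\Delta\ge0$ therefore satisfies

$$
(T+\lambda_kI)h_k=-\gamma_0e_1\quad\text{and}\quad\lambda_k(\|s_k\|_M-\Delta)=0. \tag{4.2}
$$

By (3.2),

$$
H(\lambda_k)s_k=-g, \tag{4.3}
$$

and in particular $s_k\ne0$. We now ask what happens when the multiplier is raised.

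**Lemma 4.1** Suppose that $\nu>\lambda_k$. Then there is an $x\in\mathcal K$ with

$$
\|x\|_M<\Delta,\qquad H(\nu)x=-g\qquad\text{and}\qquad L_\nu(x)<q(s_k).
$$

**Proof.** Let $x$ minimize $L_\nu$ over the compact feasible set of (4.1). By (4.3), the gradient of $L_\nu$ at $s_k$ is $(\nu-\lambda_k)Ms_k$, so a small move from $s_k$ towards the origin strictly decreases $L_\nu$. Since $\nu>0$ and $s_k$ solves (4.1), we obtain

$$
L_\nu(x)<L_\nu(s_k)\le q(s_k)\le q(x). \tag{4.4}
$$

But $L_\nu(x)<q(x)$ says that $\|x\|_M<\Delta$. Thus $x$ is a stationary point of $L_\nu$ on $\mathcal K$, and (3.2) gives $H(\nu)x=-g$. □

Taking $\nu=\theta$ leads to the main result.

**Theorem 4.2** Let $s_k$ solve (4.1) at the first breakdown, with multiplier $\lambda_k$.

1. If $\theta\le\lambda_k$, then $s_k$ solves (2.1), and $T+\lambda_kI$ is positive definite.

2. If $\theta>\lambda_k$, then the hard case occurs, $T+\theta I$ is positive definite, and the solution $h$ of
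$$
(T+\theta I)h=-\gamma_0e_1 \tag{4.5}
$$
satisfies $\|h\|_2<\Delta$. For any leftmost eigenvector $v$ of $M^{-1}H$, and either root $\alpha$ of
$$
\|h\|_2^2+\alpha^2\|v\|_M^2=\Delta^2,
$$
the point $Qh+\alpha v$ solves (2.1), while $s_k$ does not.

**Proof.** In case 1, (4.2) and (4.3) allow us to apply Lemmas 2.1 and 3.1 with $\nu=\lambda_k$ and $x=s_k$.

In case 2, Lemma 4.1 with $\nu=\theta$ gives a point $x=Qh$ with $\|h\|_2<\Delta$ and $H(\theta)x=-g$. By (3.2), $h$ satisfies (4.5). Lemma 3.1 shows that the hard case occurs, that $T+\theta I$ is positive definite, and that $v$ is $M$-orthogonal to $x$. Hence $s=x+\alpha v$ satisfies $\|s\|_M=\Delta$ and $H(\theta)s=-g$. As $\theta>\lambda_k\ge0$, Lemma 2.1 shows that $s$ solves (2.1). Finally, $s$ and $x$ both minimize $L_\theta$, so $q(s)=L_\theta(s)=L_\theta(x)<q(s_k)$. □

The two theorems of Gould et al. may now be read off. We start with the easy case.

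**Corollary 4.3** (Gould et al., 1997, Theorem 5.7) Suppose that the hard case does not occur for (2.1), and that $\gamma_{k+1}=0$. Then $s_k$ solves (2.1).

**Proof.** Case 2 of Theorem 4.2 is excluded. □

Some authors reserve the term "hard case" for problems in which, in addition, the optimal multiplier equals $\theta$. The solution in case 2 has multiplier $\theta$, so the corollary holds under that definition too. Its conclusion also persists if the process is restarted, since the later search spaces contain $\mathcal K$.

For the hard case, suppose that the process is restarted after each breakdown. This produces a matrix $\widehat Q=(Q^{(1)}\cdots Q^{(\ell)})$ with $M$-orthonormal columns, and tridiagonal blocks $T^{(i)}$, such that

$$
HQ^{(i)}=MQ^{(i)}T^{(i)},\qquad Q^{(1)}=Q,\qquad T^{(1)}=T.
$$

**Corollary 4.4** (Gould et al., 1997, Theorem 5.8) Suppose that the last block $T^{(\ell)}$ has an eigenvector $u$ with eigenvalue $-\theta$.

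1. If $\theta\le\lambda_k$, then $Qh_k$ solves (2.1), where $h_k$ is the solution of the positive-definite system $(T+\lambda_kI)h_k=-\gamma_0e_1$.

2. If $\theta>\lambda_k$, then $\ell>1$, the system (4.5) is nonsingular, and its solution $h$ gives the solution
$$
\widehat Q\,\left(h^T,0,\ldots,0,\alpha u^T\right)^T
$$
of (2.1), where $\alpha$ is either of the two real roots of $\|h\|_2^2+\alpha^2\|u\|_2^2=\Delta^2$.

**Proof.** The vector $v=Q^{(\ell)}u$ satisfies $H(\theta)v=0$ and $\|v\|_M=\|u\|_2$, so Theorem 4.2 applies. In case 2, $T+\theta I$ is nonsingular, and hence $\ell>1$. □

The original statement also assumes that the hard case occurs and that no earlier block has the eigenvalue $-\theta$. Neither assumption is needed. In the report, the equation for $\alpha$ is printed with the first-block minimizer in place of $h$. This is a misprint, as the proof there requires the equation given above.

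## 5 Perspectives and conclusions

We have derived the Lanczos description of the trust-region solution from first-order conditions and the comparison (4.4). The argument also shows that the test is exact: the point found at the first breakdown solves (2.1) if and only if $\lambda_k\ge\theta$.

Two facts on which the original proof relies now follow from the same argument. Firstly, Lemma 4.1 and its proof remain valid with $\mathbf R^n$ in place of $\mathcal K$. If a solution of (2.1) had multiplier $\lambda<\theta$, the lemma would give an interior minimizer of $L_\theta$ with value below the optimal value of $q$. Moving from it to the boundary along a null vector of $H(\theta)$ leaves $L_\theta$ unchanged, and $L_\theta=q$ on the boundary, which is a contradiction. Hence $H(\lambda)$ is positive semi-definite. This is the second-order condition of Gay and Sorensen, for $g\ne0$.

Secondly, for any $j\le k$ we may apply Theorem 4.2 with $(H,M,g)$ replaced by $(T_j,I,\gamma_0e_1)$. The Lanczos method then returns $Q=I$ and $T=T_j$, so $T+\theta I$ is singular and case 2 cannot arise. Thus the multiplier $\lambda_j$ of each intermediate Krylov problem makes $T_j+\lambda_jI$ positive definite.

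These results concern exact arithmetic, and they do not change the cost of the method. In particular, deciding between the two cases of Theorem 4.2 still requires information about the leftmost eigenvalue, which the first Lanczos block need not contain.
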